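# Coordinatewise Time Bounds for Minimizing M-convex Functions on Jump Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm that minimizes an M-convex function on a constant-parity jump system, given a feasible initial point and assuming that a minimizer exists. It uses $O(n^2\log(2+D/n))$ function evaluations, where $n$ is the number of variables and $D$ is the $\ell_1$-distance from the initial point to the nearest minimizer. If the effective domain is bounded and coordinate $v$ has range $L_v$, then $O(\sum_{u,v}\log(2+\min\{L_u,L_v\}))$ evaluations suffice. The first bound extends to all functions on such jump systems that have the minimizer cut property. For this larger class we prove that it is optimal among deterministic algorithms, up to a constant factor.

## 1 Introduction

M-convex functions, due to Murota [5], are basic objects of discrete convex analysis. Murota [6] later extended them to constant-parity jump systems, a setting that also covers valuated delta-matroids and convex costs on the degree sequences of subgraphs. We study the minimization of such functions when they are accessible only through their values.

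Let $V=\{1,\dots,n\}$, let $\chi_v$ be the $v$th unit vector, and put $U=\{\pm\chi_v\mid v\in V\}$. For $x,y\in\mathbf Z^V$ define
$$\mathrm{Inc}(x,y)=\{s\in U\mid\langle s,y-x\rangle>0\}.$$
A function $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ whose effective domain $\mathrm{dom}\,f=\{x\mid f(x)<+\infty\}$ is nonempty is *jump M-convex* if

**(JM-EXC)** $\forall x,y\in\mathrm{dom}\,f$, $\forall s\in\mathrm{Inc}(x,y)$, $\exists t\in\mathrm{Inc}(x+s,y)$:
$$f(x)+f(y)\ge f(x+s+t)+f(y-s-t).$$

The M-convex functions are exactly the jump M-convex functions whose component sum is constant on $\mathrm{dom}\,f$ (see [7]). Throughout, a vector $x^0\in\mathrm{dom}\,f$ is given, one evaluation of $f$ takes time at most $F\ge1$, and arithmetic operations take unit time. We write $L_v$ for the range (maximum minus minimum) of coordinate $v$ on $\mathrm{dom}\,f$, $L=\max_vL_v$, and $D$ for the $\ell_1$-distance from $x^0$ to $\arg\min f$. The symbol $\log$ denotes the logarithm to base 2.

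For M-convex functions, the first polynomial algorithm was the domain reduction algorithm of Shioura [11], which takes $O(Fn^4\log^2L)$ time. Tamura [15] obtained $O(Fn^3\log(L/n))$ by scaling each coordinate separately. Shioura [12] gave algorithms with that bound and with the bound
$$O\bigl(F(n^3+n^2\log(L/n))\log(L/n)/\log n\bigr).$$
These are the best published bounds that we know; see also [10]. For jump M-convex functions, the best bound we know is $O(Fn^4\log^2L)$, due to Shioura and Tanaka [14]. Steepest descent [9] has a running time governed by $D$ instead of $L$, but it needs $D/2$ iterations of $O(n^2)$ evaluations each [4, 13].

We prove the following for jump M-convex functions. All our algorithms are deterministic.

- If $f$ has a minimizer, one can be found in $O(Fn^2\log(2+D/n))$ time. The domain may be unbounded, and $D$ need not be known. Theorem 3.5 gives a finer bound in terms of the displacements of the individual coordinates.
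- If $\mathrm{dom}\,f$ is bounded, a minimizer can be found in $O(F\sum_{u,v\in V}\log(2+\min\{L_u,L_v\}))$ time, without prior knowledge of the ranges (Corollary 3.6).

Both bounds are $O(Fn^2\log(2+L))$. For $L\ge n^2$, this improves on [14] by a factor of order $n^2\log L$ and on [15] by a factor of order $n$. The gain is larger when the coordinates are unbalanced. For example, if $k$ coordinates have range at most $L$ and the others have range $O(1)$, the time is $O(F(n^2+k^2\log(2+L)))$.

The bound $O(Fn^2\log(2+D/n))$ requires only that the domain be a constant-parity jump system and that $f$ have the minimizer cut property of [11, 14]. Under these two hypotheses we prove a matching lower bound for deterministic algorithms and $n\ge16$. This lower bound concerns the larger class. We do not claim that the logarithmic factor is necessary for M-convex functions.

Section 2 collects the exchange properties that we need. Section 3 presents the algorithm and its analysis. Section 4 treats functions with the minimizer cut property and proves the lower bound.

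## 2 Properties of a Jump M-convex Function

By a *jump system* we always mean a constant-parity jump system. This is a nonempty set $J\subseteq\mathbf Z^V$ whose indicator function satisfies (JM-EXC); see [6, Lemma 2.1] for the equivalence with the usual definition. The domain of a jump M-convex function is a jump system. We call an application of (JM-EXC) an *exchange from $x$ toward $y$ with $s$*.

A *box* is a product of integer intervals, possibly unbounded. A vector is *between* $x$ and $y$ if it lies in the smallest box containing both. The two vectors produced by an exchange are between $x$ and $y$. Hence restriction to a box that meets the domain preserves (JM-EXC).

We write $\|z\|_W=\sum_{v\in W}|z(v)|$ and $\|z\|=\|z\|_V$. To break ties, we allow function values in $\mathbf R^p$, ordered lexicographically.

The first lemma is a sensitivity estimate of a kind familiar for M-convex functions.

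**Lemma 2.1** *Let $g$ satisfy (JM-EXC), let $y$ minimize $g$, and let $x\in\mathrm{dom}\,g$ and $W\subseteq V$. Among the vectors that agree with $x$ outside $W$, $g$ has a minimizer $y'$ with $\|y'-y\|\le2\|y-x\|_{V\setminus W}$.*

*Proof.* Start with the box in which the coordinates in $W$ are free and each $v\notin W$ lies between $x(v)$ and $y(v)$. Shrink it one unit at a time until every $v\notin W$ is fixed at $x(v)$. This takes $\|y-x\|_{V\setminus W}$ steps, and every box along the way contains $x$.

Consider a step from $P$ to $P'$, and let $w$ minimize $g$ on $P$. If $w\in P'$, it remains a minimizer. Otherwise $P'=\{z\in P\mid s\in\mathrm{Inc}(w,z)\}$ for some $s$. For each $z\in P'\cap\mathrm{dom}\,g$, an exchange gives $t$ with $w+s+t\in P'$ and
$$g(w+s+t)\le g(z)+g(w)-g(z-s-t)\le g(z).$$
So the best vector of the form $w+s+t$ in $P'$ minimizes $g$ on $P'$. Each step therefore moves the minimizer by at most 2. ∎

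Applied to an indicator function, the lemma shows the following. For a jump system $J$, vectors $x,z\in J$ and $W\subseteq V$,
$$\exists z'\in J:\qquad z'=x\text{ outside }W,\qquad \|z'-z\|_W\le\|z-x\|_{V\setminus W}.\tag{1}$$

The next statement is the minimizer cut property, due to Shioura [11] for M-convex functions and known for jump systems from [9, 14]. We include a proof of the form that we use.

**Theorem 2.2** *Let $g$ satisfy (JM-EXC), take distinct values on its domain, and have a minimizer $x_*$. Let $x\in\mathrm{dom}\,g$ and $s\in U$. If $t\in U$ minimizes $g(x+s+t)$, then $t\in\mathrm{Inc}(x+s,x_*)$.*

*Proof.* The vector $z=x+s+t$ lies in $\mathrm{dom}\,g$, because $-s$ is a candidate for $t$. If the conclusion fails, then $-t\in\mathrm{Inc}(z,x_*)$. An exchange gives $t'\in\mathrm{Inc}(x+s,x_*)$ with
$$g(x+s+t')\le g(z)+g(x_*)-g(x_*+t-t')\le g(z).$$
Since the values are distinct, $t'=t$, a contradiction. ∎

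For a jump M-convex function $f$ we use the standard tie-breaking device (cf. [10])
$$\hat f(z)=\bigl(f(z),\ \|z-x^0\|,\ z(1),\dots,z(n)\bigr)\qquad(z\in\mathrm{dom}\,f).$$
Every component after the first is separable convex, so $\hat f$ satisfies (JM-EXC). Its values are distinct. If $f$ has a minimizer, then $\hat f$ has one, and it is a minimizer of $f$ nearest to $x^0$.

A jump system may have holes along a direction $s+t$. The following lemma controls them.

**Lemma 2.3** *Let $J$ be a jump system, $x\in J$, $s=\pm\chi_v$, and let $\delta$ be a positive integer.*

(a) *If $x+2\delta s\notin J$, then $\langle s,z-x\rangle-\|z-x\|_{V\setminus\{v\}}\le2\delta-2$ for all $z\in J$.*

(b) *Let $t\in U\setminus\{\pm s\}$. If $x+as+bt\in J$ with $a,b\ge\delta+1$, then $J$ contains $x+\delta(s+t)$ or $x+(\delta+1)(s+t)$.*

*Proof.* (a) By (1) with $W=\{v\}$, we have $x+js\in J$ for some $j$ that is at least the left-hand side. If $j>0$, repeated exchanges show that $j$ is even and that $x+2s,x+4s,\dots,x+js$ lie in $J$. Hence $j\le2\delta-2$.

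(b) Write $(i,j)$ for $x+is+jt$. Take the largest $i\le\delta-1$ with $(i,i)\in J$. It suffices to show that $(i+1,i+1)$ or $(i+2,i+2)$ lies in $J$.

Suppose $(i+1,i+1)\notin J$. An exchange from $(i,i)$ toward $(a,b)$ with $s$ gives $(i+2,i)\in J$. A further exchange toward $(a,b)$ with $t$ gives $(i+2,i+2)\in J$ or $(i+3,i+1)\in J$. The latter is impossible, since an exchange from $(i,i)$ toward $(i+3,i+1)$ with $t$ would produce $(i+1,i+1)$. ∎

## 3 Proposed Algorithm

We first solve an abstract search problem. A jump system $J$ is given by a membership test, and $x_*\in J$ is unknown. A *guide* is a procedure that, for $x\in J$ and $s\in U$, returns $t=\mathrm{GUIDE}(x,s)$ with
$$x+s+t\in J,\qquad t\in\mathrm{Inc}(x+s,x_*).$$
Theorem 2.2 provides a guide that uses $O(n)$ evaluations. In the search problem we translate the starting point to the origin and put $D=\|x_*\|$.

Two calls of the guide give a procedure $\mathrm{PROBE}(x,v)$. It calls $\mathrm{GUIDE}(x,s)$ for $s=\chi_v$ and for $s=-\chi_v$.

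- If some answer $t$ differs from the corresponding $-s$, then $t\in\mathrm{Inc}(x,x_*)$, and PROBE returns $t$.
- Otherwise $x(v)=x_*(v)$, and PROBE returns *none*.

The next procedure moves as far as it can in a direction $s$ by scanning each possible partner once. Scans of this kind are used to compute coordinate bounds in [14, 15]. Ours uses a coarse step length, which avoids a binary search for each partner.

**function** PUSH$(x,s,A,\delta)$
input: a box $A$ on which $\langle s,\cdot\rangle$ is bounded above, $x\in J\cap A$, an integer $\delta\ge1$;

ℓ1: **while** $x+2\delta s\in J\cap A$ **do** $x:=x+2\delta s$;
ℓ2: **for each** $t\in U\setminus\{\pm s\}$ **do**
ℓ3:  **while** $x+k(s+t)\in J\cap A$ for some $k\in\{\delta,\delta+1\}$ **do** $x:=x+k(s+t)$;
ℓ4: **return** $x$.

**Lemma 3.1** *Let $s=\pm\chi_v$, $\bar x=\mathrm{PUSH}(x,s,A,\delta)$ and $m=\langle s,\bar x-x\rangle$.*

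(a) *PUSH makes $O(n+m/\delta)$ membership tests, and $\|\bar x-x\|_{V\setminus\{v\}}\le m$.*

(b) *Every $z\in J\cap A$ satisfies $\langle s,z-\bar x\rangle\le4n(\delta-1)$.*

*Proof.* Part (a) is immediate. For (b), replace $J$ by the jump system $J\cap A$. Let $x_0$ be the current vector after ℓ1, and let $x_t$ be the current vector when the loop for $t$ ends.

The function $e(w)=\langle s,w\rangle-\|w\|_{V\setminus\{v\}}$ is superadditive, and it vanishes on every move made in ℓ3. Lemma 2.3(a) at $x_0$ therefore gives
$$e(z-y)\le2\delta-2\qquad\text{for all }z\in J,\text{ where }y\text{ is }\bar x\text{ or any }x_t.\tag{2}$$

Let $z\in J$ have $\Lambda=\langle s,z-\bar x\rangle>0$. Repeated exchanges from $\bar x$ toward $z$ with $s$ lead to a vector of $J$ with the same $v$th coordinate as $z$. Each exchange adds a vector on which $e\ge0$. So we may assume $e(z-\bar x)\ge0$. Write
$$z-\bar x=\Lambda s+\sum_t\mu_tt,\qquad \mu_t>0,$$
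where the directions $t$ lie on distinct coordinates other than $v$. By (2),
$$\Lambda\le2\delta-2+\sum_t\mu_t.\tag{3}$$

Fix one of these directions $t=\pm\chi_u$, and put $h(w)=\langle s+t,w\rangle-\|w\|_{V\setminus\{u,v\}}$. This function is also superadditive, and it is nonnegative on every move made in ℓ3. Since $h(z-\bar x)=e(z-\bar x)+2\mu_t$, we obtain
$$h(z-x_t)\ge2\mu_t,\qquad e(z-x_t)\ge0.$$
Apply (1) to $x_t$ and $z$ with $W=\{u,v\}$. It yields a vector $x_t+as+bt\in J$ with $a+b\ge h(z-x_t)$ and $a-|b|\ge e(z-x_t)$. Together with (2), this gives
$$a+b\ge2\mu_t,\qquad 0\le a-|b|\le2\delta-2.$$

If $b\le0$, then $2\mu_t\le2\delta-2$. If $b>0$, then $b\le\delta$, by Lemma 2.3(b) and the exit condition of the loop for $t$. In that case $2\mu_t\le4\delta-2$.

For $\delta\ge2$ we conclude that $\mu_t\le4(\delta-1)$, and (3) proves the assertion. For $\delta=1$, the inequalities force $a=b=1$, which contradicts the exit condition. Hence no direction $t$ occurs, and (3) contradicts $\Lambda>0$. ∎

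We give two search algorithms. The first is efficient when $D\le n^2$.

It keeps a *target* $c\in\mathbf Z^V$, not necessarily in $J$, and runs one unbounded binary search [2] in each coordinate. The call UPDATE$(t)$ is made with some $t=\pm\chi_u\in\mathrm{Inc}(c,x_*)$, which reveals the sign of $x_*(u)-c(u)$. The call advances the search in coordinate $u$ as follows. The value $c(u)$ runs through $0,\pm1,\pm2,\pm4,\dots$ until the reported sign reverses. From then on it is a rounded midpoint of the interval of remaining candidates. Thus $c(u)$ is updated $O(\log(2+|x_*(u)|))$ times, and its total variation is $O(|x_*(u)|)$.

**algorithm** NEAR

ℓ1: $x:=c:=0$, $V':=V$;
ℓ2: **while** $V'\ne\emptyset$ **do** {
ℓ3:  **if** $x\ne c$ **then** {
ℓ4:   take $s\in\mathrm{Inc}(x,c)$ and the smallest box $A$ containing $x$ and $c$;
ℓ5:   $x:=\mathrm{PUSH}(x,s,A,1)$;
ℓ6:   **if** $s\in\mathrm{Inc}(x,c)$ **then** UPDATE$(\mathrm{GUIDE}(x,s))$ }
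ℓ7:  **else** { take $v\in V'$; $r:=\mathrm{PROBE}(x,v)$;
ℓ8:   **if** $r=$ *none* **then** $V':=V'\setminus\{v\}$ **else** UPDATE$(r)$ } };
ℓ9: **return** $c$.

**Lemma 3.2** *NEAR finds $x_*$ with $O(n\log(2+D/n))$ guide calls and $O(n^2\log(2+D/n)+D)$ membership tests.*

*Proof.* We first check that every argument of UPDATE lies in $\mathrm{Inc}(c,x_*)$. In ℓ8 this follows from $x=c$.

In ℓ6, let $t=\mathrm{GUIDE}(x,s)$. If $t\in\mathrm{Inc}(x+s,c)$, then $t\neq-s$ and $x+s+t\in J\cap A$. This contradicts Lemma 3.1(b) with $\delta=1$. Hence
$$\langle t,c-x-s\rangle\le0<\langle t,x_*-x-s\rangle,$$
so $t\in\mathrm{Inc}(c,x_*)$.

In particular, a coordinate with $c(v)=x_*(v)$ is never updated. This proves that the output is correct.

By concavity of the logarithm, there are $O(n\log(2+D/n))$ updates. An iteration without an update either removes an element of $V'$ or makes $x(v)=c(v)$ for a new coordinate $v$. That equality holds initially, and once restored it persists until $c(v)$ is updated. So the number of iterations is also $O(n\log(2+D/n))$.

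A push that advances by $m$ reduces $\|x-c\|$ by at least $m$. The updates increase $\|x-c\|$ by $O(D)$ in total. Lemma 3.1(a) now gives the bound on membership tests. ∎

The second algorithm handles large distances. Like domain reduction [11], it shrinks a box around $x_*$. It measures progress by a logarithmic barrier, an idea taken from analytic center cutting plane methods [1]. It does not compute a center. In each iteration, either one push improves the barrier value of the current point, or the failure of the push shows that a cut lowers the maximum of the barrier.

Suppose for now that an integer $R\ge\max\{1,\|x_*\|_\infty\}$ is given. The algorithm maintains $x$, a set $V'\subseteq V$, and integers $\beta_s$ for $s\in U$. Define
$$\sigma_s(z)=\langle s,z\rangle-\beta_s,\qquad\Psi(z)=\sum_{s\in U}\ln\sigma_s(z),$$
$$Z=\{z\in J\mid\sigma_s(z)\ge1\ (s\in U),\ \ z(v)=x_*(v)\ (v\notin V')\}.$$
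The algorithm preserves the conditions

(c1) $x\in Z$,

(c2) $x_*\in Z$.

We have $\Psi(z)=\sum_u\psi_u(z(u))$. Each $\psi_u$ is concave on the interval where both slacks of coordinate $u$ are positive.

For $r=\pm\chi_v$ with $v\in V'$, put $\sigma=\sigma_r(x)$ and $\theta=\ln(1+1/(10\sigma))$. Let $A(x,r)$ be the box of all $z$ satisfying the following conditions.

- $0\le\langle r,z-x\rangle\le2\sigma$.
- $z(u)=x(u)$ for $u\notin V'$.
- For $u\in V'\setminus\{v\}$, $\psi_u$ is defined at $z(u)$, and no unit step on the way from $x(u)$ to $z(u)$ decreases $\psi_u$ by more than $\theta$.

By concavity, only the last unit step needs to be checked in the third condition. That check is a comparison of two rational numbers.

**algorithm** FAR$(R)$

ℓ1: $x:=0$, $V':=V$, $\beta_s:=-R-1$ for all $s\in U$;
ℓ2: **while** $V'\ne\emptyset$ **do** {
ℓ3:  take $v\in V'$; $r:=\mathrm{PROBE}(x,v)$;
ℓ4:  **if** $r=$ *none* **then** $V':=V'\setminus\{v\}$ **else** {
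ℓ5:   $\sigma:=\sigma_r(x)$, $y:=x$;
ℓ6:   **if** $\sigma_{-r}(x)\ge10\sigma$ **then** $y:=\mathrm{PUSH}(x,r,A(x,r),\lceil\sigma/(4n)\rceil)$;
ℓ7:   **if** $\langle r,y-x\rangle\ge\sigma$ **then** $x:=y$ (*move*)
ℓ8:   **else** { $\beta_r:=\beta_r+\lceil\sigma/2\rceil$; $x:=x+r+\mathrm{GUIDE}(x,r)$ } (*cut*) } };
ℓ9: **return** $x$.

**Lemma 3.3** *If $R\ge\max\{1,\|x_*\|_\infty\}$, then FAR$(R)$ returns $x_*$ within $n+528n\ln(R+1)$ iterations. Each iteration makes $O(1)$ guide calls and $O(n)$ membership tests.*

*Proof.* The cost of an iteration follows from Lemma 3.1(a). Conditions (c1) and (c2) hold initially and survive the removal of an element from $V'$. Let $\Psi^*=\max_Z\Psi$. Primes will denote values after an iteration.

**Claim A:** A move preserves (c1) and (c2), leaves $\Psi^*$ unchanged, and increases $\Psi(x)$ by at least $1/4$.

[Proof of Claim A] Since $\sigma_{-r}(x)\ge10\sigma$, we have $J\cap A(x,r)\subseteq Z$. The slack $\sigma_r$ at least doubles, and $\sigma_{-r}$ keeps at least $4/5$ of its value. The other coordinates move by at most $2\sigma$ units in total, and each unit costs at most $\theta\le1/(10\sigma)$. The gain is therefore at least $\ln(8/5)-1/5>1/4$.

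**Claim B:** A cut preserves (c1) and (c2), and $\Psi'(x')\ge\Psi(x)-3\ln2$.

[Proof of Claim B] Since $r\in\mathrm{Inc}(x,x_*)$, the vector $x'$ lies in $J$ and is between $x$ and $x_*$. Moreover,
$$\sigma'_r(x_*)\ge\sigma'_r(x')\ge\lfloor\sigma/2\rfloor+1.$$
This proves (c1) and (c2), and shows that the slack in direction $r$ is at most halved. Each of the two unit steps lowers one other slack by one, to a value that is at least 1. Each step therefore costs at most $\ln2$.

**Claim C:** A cut decreases $\Psi^*$ by at least $1/22$.

[Proof of Claim C] Let $z$ maximize $\Psi'$ on $Z'\subseteq Z$. It suffices to prove $\sigma_r(z)\le11\sigma$, because then
$$\Psi'(z)=\Psi(z)+\ln\Bigl(1-\frac{\lceil\sigma/2\rceil}{\sigma_r(z)}\Bigr)\le\Psi^*-\frac1{22}.$$
If $\sigma_{-r}(x)<10\sigma$, the required inequality holds because $\sigma_r+\sigma_{-r}$ is constant.

Otherwise PUSH was called with $A=A(x,r)$ and advanced by at most $\sigma-1$. Its step length $\delta$ satisfies $4n(\delta-1)<\sigma$. Lemma 3.1(b) then gives
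$$\langle r,w-x\rangle\le2\sigma-2\qquad(w\in J\cap A).\tag{4}$$

Suppose that $\sigma_r(z)>11\sigma$, and take $w\in J\cap A$ nearest to $z$ in the $\ell_1$-norm. Then $r\in\mathrm{Inc}(w,z)$. An exchange gives $t\in\mathrm{Inc}(w+r,z)$ with $w+r+t\in J$ and $z-r-t\in J$. By the choice of $w$, we have $w+r+t\notin A$.

In view of (4), $t$ lies on a coordinate $u$ different from that of $r$. Also $u\in V'$, since $w(u)\ne z(u)$. Thus $z(u)$ lies beyond the $u$th interval of $A$ in direction $t$. By concavity, passing from $z$ to $z-r-t$ increases $\psi_u$ by more than $\theta$.

On the other hand, $\sigma'_r(z)\ge10\sigma+1$. So the same passage decreases $\ln\sigma'_r$ by at most $\theta$, and it increases $\sigma_{-r}$. The vector $z-r-t$ is between $w$ and $z$ and has $\sigma'_r\ge10\sigma$, so it belongs to $Z'$. This contradicts the maximality of $z$, and Claim C follows.

Now consider $\Phi=66\Psi^*-\Psi(x)$. It is nonnegative by (c1), and initially it is at most $132n\ln(R+1)$. Removing an element of $V'$ does not increase it. By the three claims, every move and every cut decreases it by at least $1/4$. This proves the iteration bound. The output is $x_*$ by (c1). ∎

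**Proposition 3.4** *Suppose that a membership test takes $O(F)$ time and a guide call takes $O(Fn)$ time. Then $x_*$ can be found in $O(Fn^2\log(2+D/n))$ time, without knowledge of $D$.*

*Proof.* Run FAR$(R)$ for $R=2,4,16,\dots$, squaring $R$ each time. Abort a run if a slack of $x$ becomes nonpositive or the iteration bound of Lemma 3.3 is exceeded.

Even when $R$ is too small, a coordinate leaves $V'$ only when $x(v)=x_*(v)$, and it is never changed afterwards. So any returned vector is $x_*$. The total time of these runs is $O(Fn^2\log(2+D))$.

Interleave this computation with NEAR, one elementary step at a time, and stop when either finishes. If $D\le n^2$, Lemma 3.2 gives the asserted bound. If $D>n^2$, it follows from $\log(2+D)\le2\log(2+D/n)$. ∎

We call the procedure of Proposition 3.4 LOCATE. The final algorithm applies it to a growing set of coordinates. Releasing coordinates gradually is reminiscent of the greedy algorithm of Dress and Wenzel [3]; here their number doubles at each stage.

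**algorithm** STAGEWISE$(f,x^0)$

ℓ1: $y_{-1}:=x^0$;
ℓ2: **for** $i:=0$ **to** $\lceil\log n\rceil$ **do** {
ℓ3:  $n_i:=\min\{2^i,n\}$;
ℓ4:  let $g_i$ be $\hat f$ with each coordinate $v>n_i$ fixed at $x^0(v)$;
ℓ5:  find the minimizer $y_i$ of $g_i$ by LOCATE, starting from $y_{i-1}$ };
ℓ6: **return** the last $y_i$.

**Theorem 3.5** *Let $f$ be a jump M-convex function that has a minimizer, and let $x^0\in\mathrm{dom}\,f$ be given. Let $x_*$ be the lexicographically first among the minimizers nearest to $x^0$ in the $\ell_1$-norm, and put $D_k=\sum_{v\ge k}|x_*(v)-x^0(v)|$. Then STAGEWISE finds $x_*$ in time*
$$O\Bigl(F\sum_{k=1}^nk\log\bigl(2+D_k/k\bigr)\Bigr).$$
*For every numbering of the coordinates, this is $O(Fn^2\log(2+D/n))$.*

*Proof.* The vector $x_*$ is the minimizer of $\hat f$. By Lemma 2.1, each $y_i$ exists and satisfies $\|y_i-x_*\|\le2D_{n_i+1}$, where $D_{n+1}=0$.

Stage $i$ is a search in $n_i$ variables. Theorem 2.2 supplies a guide for it that takes $O(Fn_i)$ time, since ties between two neighbors of a vector can be broken in constant time.

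Stage 0 starts at distance at most $3D_1$ from $y_0$, so it takes $O(F\log(2+D_1))$ time. For $i\ge1$, put $p=n_{i-1}$. Then $n_i\le2p$ and $\|y_i-y_{i-1}\|\le4D_{p+1}$. By Proposition 3.4, stage $i$ takes time
$$O\bigl(Fp^2\log(2+D_{p+1}/p)\bigr)=O\Bigl(F\sum_{p/2<k\le p}k\log(2+D_k/k)\Bigr).$$
The ranges of $k$ for different stages are disjoint, which proves the first bound. The second follows from $D_k\le D$ and
$$k\log(2+D/k)\le k\log(2+D/n)+k\log(n/k)\le k\log(2+D/n)+n.\qquad∎$$

When the domain is bounded, a good numbering can be found without increasing the order of the running time.

**Corollary 3.6** *Let $f$ be a jump M-convex function with a bounded effective domain, and let $x^0\in\mathrm{dom}\,f$ be given. Without knowing the ranges $L_v$, one can minimize $f$ in time*
$$O\Bigl(F\sum_{u,v\in V}\log\bigl(2+\min\{L_u,L_v\}\bigr)\Bigr).$$

*Proof.* Let $\ell_1\ge\dots\ge\ell_n\ge1$ be the numbers $\log(2+L_v)$ in sorted order. The sum in the statement is $T=\sum_k(2k-1)\ell_k$, and $T\ge n^2$.

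We first estimate the ranges. Let $J=\mathrm{dom}\,f$. For each $s=\pm\chi_v$ and for $m=2,4,16,\dots$, call $\mathrm{PUSH}(x^0,s,A,\lceil m/(4n)\rceil)$ with $A=\{z\mid\langle s,z-x^0\rangle\le2m\}$. Stop at the first value $m=m_s$ for which the advance is less than $m$.

For this $m$, Lemma 3.1(b) gives $\langle s,z-x^0\rangle\le2m-2$ on $J\cap A$. It follows that $J\subseteq A$. Indeed, otherwise an exchange with $s$, from a maximizer of $\langle s,\cdot\rangle$ on $J\cap A$ toward a point of $J\setminus A$, would give a better point of $J\cap A$. Every earlier trial value of $m$ is at most $L_v$, so $m_s\le\max\{2,L_v^2\}$. Thus $\lambda_v=2m_{\chi_v}+2m_{-\chi_v}$ satisfies
$$L_v\le\lambda_v\le(2+L_v)^4.$$

These calls use $O(\sum_kn\log(1+\ell_k))$ evaluations. This is $O(T)$, because
$$n\log(1+\ell_k)\le n\log(n/k)+n\log(1+k\ell_k/n)\le n\log(n/k)+2k\ell_k$$
and $\sum_k\log(n/k)=O(n)$.

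Renumber the coordinates so that $\lambda_1\ge\dots\ge\lambda_n$, and run STAGEWISE. Then $D_k\le n\lambda_k$ and $\log\lambda_k\le4\ell_k$. Hence $k\log(2+D_k/k)=O(n+k\ell_k)$, and Theorem 3.5 gives the time bound $O(FT)$. ∎

**Remark 3.7** Murota [7, Theorem 3.2] shows that a function is jump M$^\natural$-convex if and only if it becomes jump M-convex when the parity of the component sum is appended as a $\{0,1\}$-valued coordinate. This increases $n$ and $D$ by at most one. Hence the bound $O(Fn^2\log(2+D/n))$ and Corollary 3.6 also hold for jump M$^\natural$-convex functions, and in particular for M$^\natural$-convex functions.

## 4 Extension to Functions with the Minimizer Cut Property

LOCATE uses the function values only to implement membership tests and a guide. Let $\mathcal C$ be the class of functions $f$ such that $\mathrm{dom}\,f$ is a jump system and the following holds.

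**(CUT)** There is $x_*\in\mathrm{dom}\,f$ such that, for all $x\in\mathrm{dom}\,f$ and $s\in U$, every $t\in U$ minimizing $f(x+s+t)$ lies in $\mathrm{Inc}(x+s,x_*)$.

The vector $x_*$ is then the unique minimizer of $f$. Indeed, for $x\ne x_*$ and $s\in\mathrm{Inc}(x,x_*)$, the best vector $x+s+t$ has a smaller value than $x$ and is closer to $x_*$. Proposition 3.4 immediately gives the following.

**Theorem 4.1** *For $f\in\mathcal C$ and a given $x^0\in\mathrm{dom}\,f$, LOCATE finds the minimizer in $O(Fn^2\log(2+D/n))$ time.*

This bound is the exact order of the deterministic complexity of $\mathcal C$.

**Theorem 4.2** *Let $n\ge16$ and $D\ge2$. Consider a deterministic algorithm that, given $x^0$ and a value oracle, finds the minimizer of every $f\in\mathcal C$ with $\|x_*-x^0\|\le D$. In the worst case it makes $\Omega(n^2\log(2+D/n))$ evaluations.*

*Proof.* Take $x^0=0$. First let $D<64n$. Consider the function with domain $\{0\}$, and the functions with domain $\{0,\chi_u-\chi_v\}$, $u\ne v$, that have the smaller value at $\chi_u-\chi_v$. All have $f(0)=0$. They are M-convex, and they belong to $\mathcal C$ by Theorem 2.2. To distinguish the first from the others, the algorithm must evaluate all $n(n-1)$ vectors $\chi_u-\chi_v$.

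Now let $D\ge64n$. Put $m=\lfloor\log_{32}(D/(2n))\rfloor\ge1$ and $k=\lfloor n/16\rfloor$. Suppose that the algorithm always stops within $mk^2$ evaluations. By adding dummy evaluations, we may assume that it makes exactly this many.

Call a point *even* or *odd* according to its component sum, and call two points *neighbors* if their $\ell_1$-distance is 1. Two distinct odd points have at most two common neighbors. The domain of $f$ will be the set of even points of
$$Q_0=\{0,\dots,2\cdot32^m-1\}^V.$$
This is a jump system, and all its points are within distance $D$ of the origin.

An adversary defines $f$ in phases $i=0,\dots,m-1$, each consisting of $k^2$ evaluations. At the start of phase $i$ there is a cube $Q_i$ with $2\cdot32^{m-i}$ points per side. The function is already defined outside $Q_i$ and is undefined at every even point of $Q_i$. The values assigned in phase $i$ have the form $f=-3i+\varphi$ with $0<\varphi\le2$.

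*During the phase.* When an undefined even point is queried, it receives $\varphi=2$. An odd point of $Q_i$ becomes *heavy* when $2k$ of its neighbors in $Q_i$ have been queried in this phase. Fewer than $k$ points become heavy, since $k$ heavy points would have at least $2k^2-2\binom k2>k^2$ queried neighbors in total.

Heavy points are processed one at a time, as soon as they become heavy. Processing a point *commits* one coordinate to a half of the corresponding side of $Q_i$.

Let $y$ be the $j$th heavy point. Fewer than $4k$ of its neighbors in $Q_i$ are defined: $2k$ were queried, and at most two others come from each earlier heavy point. Fewer than $k$ coordinates are committed. Since $5k\le n$, there is an uncommitted coordinate $v$ along which $y$ has no defined neighbor in $Q_i$.

Commit $v$ to the half that does not contain $y(v)$, and let $t=\pm\chi_v$ point from $y$ toward that half. Set $\varphi(y+t)=1+1/(j+1)$. Give $\varphi=2$ to all other undefined neighbors of $y$ in $Q_i$.

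*At the end of the phase.* Split each side of $Q_i$ into 32 equal intervals. Choose $Q_{i+1}$ to be a product of such intervals that respects the commitments and has the following property:

($*$) Every point defined during the phase lies outside the chosen interval in more than $n/2$ coordinates.

To see that this is possible, choose the intervals independently and uniformly among the at least 16 permitted in each coordinate. A given point violates ($*$) with probability at most $2^n16^{-n/2}=2^{-n}$. At most $k^2+2nk\le n^2<2^n$ points were defined, so some choice works.

Give each remaining even point $z\in Q_i\setminus Q_{i+1}$ the value
$$\varphi(z)=1-\frac1{1+\mathrm{dist}(z,Q_{i+1})},\tag{5}$$
where $\mathrm{dist}$ is the $\ell_1$-distance.

After the last phase, $Q_m$ has two points per side and none of its even points is defined. Choose an even point $x_*\in Q_m$ different from the output of the algorithm. Put $Q_{m+1}=\{x_*\}$ and $f(x_*)=-3(m+1)$. Define $f$ on the other even points of $Q_m$ by (5) with $i=m$. For every $i$, all values on $Q_{i+1}$ are now smaller than all values outside $Q_{i+1}$.

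It remains to verify (CUT). Let $y=x+s$ with $x\in\mathrm{dom}\,f$, and let $i$ be the largest index such that $y$ has a neighbor in $Q_i$. All best neighbors of $y$ lie in $Q_i$.

If $y\notin Q_i$, then $y$ has only one neighbor in $Q_i$, and the step to it belongs to $\mathrm{Inc}(y,x_*)$. So assume $y\in Q_i$. Then $i\le m$, and neither $y$ nor any of its neighbors lies in $Q_{i+1}$. There are two cases.

- *The point $y$ became heavy in phase $i$.* Its unique best neighbor is the point $y+t$ chosen for it, because its other neighbors in $Q_i$ have $\varphi=2$ or were chosen for earlier heavy points. The commitment ensures that $t\in\mathrm{Inc}(y,x_*)$.

- *The point $y$ did not become heavy in phase $i$, or $i=m$.* We claim that some neighbor closer to $Q_{i+1}$ received its value from (5). This is clear if no neighbor of $y$ was defined during phase $i$. Otherwise ($*$) shows that $y$ has more than $n/2-1\ge4k$ neighbors closer to $Q_{i+1}$, whereas fewer than $4k$ of its neighbors were defined during the phase. The values (5) are below 1 and increase with the distance, while all other values of $\varphi$ exceed 1. Hence every best neighbor is closer to $Q_{i+1}$ than $y$ is, and the step to it lies in $\mathrm{Inc}(y,x_*)$.

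Thus $f\in\mathcal C$, and the algorithm fails on $f$. More than $mk^2=\Omega(n^2\log(2+D/n))$ evaluations are therefore necessary. ∎

The first part of this proof uses only M-convex functions. So for $2\le D=O(n)$, the $O(n^2)$ evaluations of Theorem 3.5 are optimal for deterministic M-convex minimization itself. For larger $D$, the theorem shows that a deterministic algorithm with a better worst-case order must use more about $f$ than the two conditions defining $\mathcal C$.

**Remark 4.3** The bound of Theorem 4.1 also holds for a quasi M-convex function $f$ in the sense of condition (SSQM$^{\ne}$) of Murota and Shioura [8], provided that $\mathrm{dom}\,f$ and $\arg\min f$ are M-convex sets. The condition says that, for $x,y\in\mathrm{dom}\,f$ with $f(x)\ne f(y)$ and $s\in\mathrm{Inc}(x,y)$, there is $t\in\mathrm{Inc}(x+s,y)$ such that the differences
$$f(x+s+t)-f(x),\qquad f(y-s-t)-f(y)$$
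are both zero or at least one is negative.

We check that $\hat f$ still gives a guide. The proof of Theorem 2.2 needs only some $t'\in\mathrm{Inc}(x+s,x_*)$ with $\hat f(x+s+t')\le\hat f(z)$. Apply the condition to $z$ and $x_*$ with $-t$ if $f(z)>f(x_*)$, and apply the exchange property of $\arg\min f$ otherwise. The difference at $x_*$ cannot be negative. If the difference at $z$ is negative, we are done. If both are zero, the exchange inequality holds for $\hat f$, and the proof applies unchanged.

Unlike [15, Theorem 4.5], this extension does not cover effective domains that are not M-convex sets.
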